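\documentclass{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,mathtools,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\lmin}{\lambda_{\mathrm{min}}}
\newcommand{\lmax}{\lambda_{\mathrm{max}}}
\renewcommand{\j}{\hat{\jmath}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of the Frequency-Domain Bounds for the Multiconductor Telegrapher's Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the admittance and impedance bounds of Selvaratnam, Moreschini, Das, Parisini and Sandberg for a uniform multiconductor transmission line. The hypotheses are theirs: the four line constants are real symmetric matrices, and the inductance and capacitance are positive definite. The proof rests on one quadratic form that does not increase along the line. It also removes the exponential factor from the original estimates. Both matrices are uniformly bounded once the length is bounded away from zero and the real part of the frequency exceeds an explicit abscissa by a fixed margin. Short proofs of the closed form and growth bound of the ABCD matrix are included.
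\end{abstract}

\section{Introduction}

The terminal behaviour of a uniform transmission line with $n$ phases and length $d$ is described by transfer matrices obtained from the Telegrapher's equation~\cite{paul}. Selvaratnam, Moreschini, Das, Parisini and Sandberg~\cite{source} bound these matrices at complex frequencies $s$, without assuming that the line decouples into modes. Their analysis culminates in \cite[Theorem 3]{source}, which concerns the admittance matrix $Y(s,d)$. Suppose the line constants are real symmetric, with positive definite inductance and capacitance. The theorem states that $Y$ is continuous, and analytic in $s$, for $\Re(s)>\alpha$ and $d>0$. Moreover, given $\delta>0$ and $\beta\geq 0$ with $\beta>\alpha$, there is an $M>0$ such that
\begin{equation}\label{eq:target}
\|Y(s,d)\|\leq M e^{\frac{nd}{\nu}\Re(s+\theta)}
\end{equation}
whenever $\Re(s)\geq\beta$ and $d\geq\delta$. The constants $\alpha\in\R$, $\theta\geq0$ and $\nu>0$ are recalled in \eqref{eq:alpha} and \eqref{eq:params}. The proof in \cite{source} inverts one block of the ABCD matrix by bounding its determinant from below. Besides the closed form and growth bound of that matrix, it takes fourteen auxiliary statements. These involve Williams' theorem on spectra of products~\cite{williams}, numerical ranges of inverses, spectra of matrix square roots, and a singular value inequality.

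In this note, that argument is replaced by one differentiation. A large multiple of the power flowing along the line is added to an affinely weighted energy density, and the sum is seen to be non-increasing. Comparing its values at the two ends gives
\[
\|u\|^2+\|y\|^2\leq m\,\Re(u^*y)
\]
for $\Re(s)>\alpha$ and $d>0$, where $u$ and $y$ are the port voltages and currents, and $m=m(s,d)$ is explicit. This inequality shows at once that the admittance and impedance matrices exist and have norm at most $m$. It yields \eqref{eq:target} without the exponential factor, and the resulting uniform bound does not need $\beta\geq0$.

The ingredients have a long history. Existence, analyticity and positive-realness of the immittance matrices go back to Civalleri's work of 1971, as recounted in \cite[Section I]{source}. Weighting the energy density to control boundary values is the classical multiplier method~\cite{komornik}. For port-Hamiltonian systems, Augner and Jacob~\cite[Section 2.4]{augnerjacob} use such weights in the frequency domain to prove stability, and Augner~\cite[Lemma 3.7]{augner} deduces invertibility of a transfer function from passivity. Closest in technique is the proof of \cite[Theorem 3.4]{elghazi} by Elghazi, Jacob and Zwart, which combines passivity with the same affine weight to bound a transfer function. That theorem requires an invertible coefficient on a second spatial derivative, so it does not cover the present equation.

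Closest in scope, after \cite{source}, is the well-posedness theorem of Zwart, Le Gorrec, Maschke and Villegas~\cite{zwart} for first-order hyperbolic systems; see also \cite[Chapter 13]{jacobzwart}. It relies on semigroup generation, diagonalization and feedback, and for each fixed length it gives boundedness of the transfer function on some right half-plane. Neither that qualitative fact nor the multiplier is claimed as new here. The contribution is a direct proof of the whole of \cite[Theorems 3 and 4]{source}, including the abscissa $\alpha$ and the uniformity in $d$, that needs only the product rule and elementary matrix algebra.

Section~\ref{sec:chain} sets up the model and its two balance laws, and reproves the results of \cite{source} on the closed form and growth of the ABCD matrix. Section~\ref{sec:admittance} treats the admittance matrix, Section~\ref{sec:impedance} the impedance matrix, and Section~\ref{sec:conclusion} concludes. Theorems~\ref{thm:ABCD}--\ref{thm:impedance} are numbered like their counterparts in \cite{source}, and no result of that paper is assumed. The main argument consists of Lemmas~\ref{lem:N}--\ref{lem:Y} and Theorem~\ref{thm:admittance}. It calls on Theorems~\ref{thm:ABCD} and~\ref{thm:growth} only to express its conclusion in the notation of \cite{source}.

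\subsection{Preliminaries}
The imaginary unit is $\j$, and a complex frequency is always written $s=\sigma+\j\omega$ with $\sigma,\omega\in\R$. Put $\R^+:=(0,\infty)$ and $\C^+_a:=\{s\in\C\mid\sigma>a\}$, with closure $\overline{\C^+_a}$. Vectors carry the Euclidean norm and matrices the induced norm. A star denotes conjugate transposition, $\I_n$ is the identity, and $\succ$, $\succeq$ refer to the usual order on Hermitian matrices. The extreme eigenvalues of a matrix with real spectrum are $\lmin$ and $\lmax$. A pair $(v,w)$ of vectors stands for the column obtained by stacking them. Finally, $\mathcal H_\infty$ consists of the matrix functions that are analytic and bounded on $\C^+_0$.

\section{Chain and ABCD matrices}\label{sec:chain}
\subsection{Transmission line dynamics}
Let $\Lb$, $\Cb$, $\Rb$ and $\Gb$ be the inductance, capacitance, resistance and conductance per unit length. The following hypothesis, which is that of \cite{source}, is in force throughout.

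\begin{assumption}[Constants]\label{ass}
Each of $\Lb,\Cb,\Rb,\Gb$ is a real symmetric $n\times n$ matrix, and the first two are positive definite.
\end{assumption}

No sign condition is placed on $\Rb$ or $\Gb$. Introduce
\[
J:=\begin{bmatrix}0&\I_n\\ \I_n&0\end{bmatrix},\ \
H:=\begin{bmatrix}\Cb&0\\0&\Lb\end{bmatrix},\ \
K:=\begin{bmatrix}\Gb&0\\0&\Rb\end{bmatrix},
\]
and note that $J^2=\I_{2n}$ and $\|J\|=1$. At frequency $s$, the voltages and currents $X(\zeta)=(V(\zeta),I(\zeta))\in\C^{2n}$ at position $\zeta$ obey the Laplace-transformed Telegrapher's equation
\begin{equation}\label{eq:ODE}
X'=-\begin{bmatrix}0&\Lb s+\Rb\\ \Cb s+\Gb&0\end{bmatrix}X=-J(sH+K)X,
\end{equation}
where the prime is the derivative in $\zeta$. Hence $X(0)=\Xi(s,d)X(d)$, where
\begin{equation}\label{eq:Xi}
\Xi(s,d):=e^{dJ(sH+K)}=:\begin{bmatrix}A_d(s)&B_d(s)\\C_d(s)&D_d(s)\end{bmatrix}
\end{equation}
is the \emph{ABCD matrix}, partitioned into $n\times n$ blocks. Its inverse $\Xi(s,-d)$ is the \emph{chain matrix}.

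The estimates below are expressed through
\[
b:=\lmin(H)>0,\qquad c_1:=\|H\|,\qquad c_0:=\|K\|,
\]
and the abscissa from \cite{source},
\begin{equation}\label{eq:alpha}
\alpha:=-\min\left\{\tfrac{\lmin(\Gb)}{\lmax(\Cb)},\tfrac{\lmin(\Gb)}{\lmin(\Cb)},\tfrac{\lmin(\Rb)}{\lmax(\Lb)},\tfrac{\lmin(\Rb)}{\lmin(\Lb)}\right\}.
\end{equation}
The Hermitian part of $sH+K$ is $N:=\sigma H+K$. It satisfies
\begin{equation}\label{eq:Nupper}
\|N\|\leq c_1|\sigma|+c_0,
\end{equation}
and the only role of $\alpha$ is to make it positive definite.

\begin{lemma}\label{lem:N}
If $s\in\C^+_\alpha$, then $N\succeq b(\sigma-\alpha)\I_{2n}$.
\end{lemma}
\begin{proof}
By \eqref{eq:alpha}, $\alpha c+\lmin(\Gb)\geq0$ for $c=\lmin(\Cb)$ and for $c=\lmax(\Cb)$, hence for every $c$ between them. Taking $c=x^*\Cb x$ with $\|x\|=1$ shows that $\alpha\Cb+\Gb\succeq0$. In the same way, $\alpha\Lb+\Rb\succeq0$. Thus $\alpha H+K\succeq 0$, and $N\succeq(\sigma-\alpha)H$.
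\end{proof}

\subsection{Balance laws}
Up to constant factors, $X^*JX=2\Re(V^*I)$ is the power flowing along the line and $X^*HX$ is the energy density. The point of the next lemma is that $\omega$ drops out of both derivatives.

\begin{lemma}[Power and energy]\label{lem:balance}
For any $s\in\C$, every solution of \eqref{eq:ODE} satisfies
\begin{align}
(X^*JX)'&=-2X^*NX,\label{eq:power}\\
(X^*HX)'&=-2\Re(X^*HJNX).\label{eq:energy}
\end{align}
\end{lemma}
\begin{proof}
Since $X'=-JNX-\j\omega JHX$, any constant Hermitian $Q$ gives
\[
(X^*QX)'=-2\Re(X^*QJNX)-2\Re(\j\omega X^*QJHX).
\]
For $Q=J$ and $Q=H$, the matrix $QJH$ equals $H$ and $HJH$, respectively. Both are Hermitian, so the last term vanishes.
\end{proof}

A reader interested only in the admittance and impedance bounds can now pass to Section~\ref{sec:admittance}.

\subsection{Blockwise decomposition of ABCD matrix}
In \cite{source}, the blocks in \eqref{eq:Xi} are given by closed formulas. To recover them, we use a standard fact~\cite[Theorem 1.29]{higham}: a square matrix $S$ with no eigenvalue in $(-\infty,0]$ has exactly one square root $\sqrt S$ with spectrum in $\C^+_0$.

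\begin{theorem}[ABCD matrix]\label{thm:ABCD}
Under Assumption~\ref{ass}, let $s\in\C^+_\alpha$ and $d\in\R$. Then
\begin{align*}
\Gamma_1&:=\sqrt{(\Lb s+\Rb)(\Cb s+\Gb)},\\
\Gamma_2&:=\sqrt{(\Cb s+\Gb)(\Lb s+\Rb)}
\end{align*}
exist and are invertible, and
\begin{align*}
A_d(s)&=\cosh(d\Gamma_1),\qquad D_d(s)=\cosh(d\Gamma_2),\\
B_d(s)&=(\Lb s+\Rb)\Gamma_2^{-1}\sinh(d\Gamma_2),\\
C_d(s)&=(\Cb s+\Gb)\Gamma_1^{-1}\sinh(d\Gamma_1).
\end{align*}
\end{theorem}
\begin{proof}
Put $T:=J(sH+K)$. If $Tx=\j t x$ with $t\in\R$, then $x^*Nx=\Re(\j t\,x^*Jx)=0$, so $x=0$ by Lemma~\ref{lem:N}. Thus $T$ has no eigenvalue on the imaginary axis, and $T^2$ has none in $(-\infty,0]$. Now $T^2$ is block diagonal, and its blocks are the two products under the root signs. Hence $\Gamma:=\diag(\Gamma_1,\Gamma_2)$ exists, is invertible, and satisfies $\Gamma^2=T^2$. Separating even and odd terms in the exponential series, as in \cite{source}, gives $e^{dT}=\cosh(d\Gamma)+T\Gamma^{-1}\sinh(d\Gamma)$, whose blocks are as stated.
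\end{proof}

\subsection{Growth bounds}
The remaining constants of \cite{source} are
\begin{equation}\label{eq:params}
\kappa:=\sup_{\omega\in\R}\|e^{\j\omega JH}\|,\qquad
\theta:=\frac{c_0}{c_1},\qquad \nu:=\frac1{\kappa c_1}.
\end{equation}
Finiteness of $\kappa$ is obtained there by diagonalizing $\Lb\Cb$. Here it is read off from \eqref{eq:energy}. The second half of the next proof is the standard perturbation estimate that \cite{source} also invokes.

\begin{theorem}[Growth of ABCD matrix]\label{thm:growth}
Under Assumption~\ref{ass}, $1\leq\kappa\leq\sqrt{c_1/b}$, and for all $s\in\C$ and $d\in\R$,
\[
\|\Xi(s,d)\|\leq\kappa e^{\frac{|d|}{\nu}(|\sigma|+\theta)}.
\]
\end{theorem}
\begin{proof}
Apply \eqref{eq:energy} to the line with $K=0$, at $s=\j\omega$. Then $N=0$, so $e^{\j\omega JH}$ preserves the form $x^*Hx$. Therefore $b\|e^{\j\omega JH}x\|^2\leq c_1\|x\|^2$ for all $x$, which bounds $\kappa$ from above. The choice $\omega=0$ bounds it from below.

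For general $K$ and $s$, variation of constants gives
\[
\Xi(s,d)=e^{\j\omega dJH}+\int_0^d e^{\j\omega(d-\zeta)JH}JN\,\Xi(s,\zeta)\,\mathrm d\zeta .
\]
For either choice of sign, $f(t):=\|\Xi(s,\pm t)\|$ thus satisfies $f(t)\leq\kappa+\kappa\|N\|\int_0^tf$ for $t\geq0$. Gr\"onwall's inequality yields $f(t)\leq\kappa e^{\kappa\|N\|t}$, and $\kappa\|N\|\leq(|\sigma|+\theta)/\nu$ by \eqref{eq:Nupper}.
\end{proof}

\section{The admittance matrix}\label{sec:admittance}
\subsection{Derivation}
The \emph{port voltages} and inward \emph{port currents} of a solution of \eqref{eq:ODE} on $[0,d]$ are
\[
u:=(V(0),V(d)),\qquad y:=(I(0),-I(d)).
\]
The admittance matrix is meant to send $u$ to $y$. Both its existence and its size are settled by the following inequality.

\begin{lemma}[Port inequality]\label{lem:port}
Let $s\in\C^+_\alpha$ and $d>0$, and set
\begin{equation}\label{eq:m}
m=m(s,d):=\frac{2c_1\left(c_1|\sigma|+c_0+1/d\right)}{b^2(\sigma-\alpha)}.
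\end{equation}
Every solution of \eqref{eq:ODE} on $[0,d]$ satisfies
\begin{equation}\label{eq:port}
\|u\|^2+\|y\|^2\leq m\Re(u^*y),
\end{equation}
and consequently
\begin{equation}\label{eq:twosided}
\|y\|\leq m\|u\|,\qquad \|u\|\leq m\|y\|.
\end{equation}
\end{lemma}
\begin{proof}
Let $p(\zeta):=2\zeta/d-1$, which runs from $-1$ to $1$ on $[0,d]$, and consider
\[
F:=\tfrac{bm}{2}\,X^*JX+p\,X^*HX .
\]
Differentiate by Lemma~\ref{lem:balance}, and then use Lemma~\ref{lem:N}, \eqref{eq:Nupper} and $|p|\leq1$:
\begin{align*}
F'&=-bm\,X^*NX+\tfrac2d X^*HX-2p\Re(X^*HJNX)\\
&\leq\Big[-mb^2(\sigma-\alpha)+\tfrac{2c_1}{d}+2c_1(c_1|\sigma|+c_0)\Big]\|X\|^2.
\end{align*}
The bracket is zero by \eqref{eq:m}. Hence $F(d)\leq F(0)$, which reads
\begin{multline*}
X(0)^*HX(0)+X(d)^*HX(d)\\
\leq bm\Re\big(V(0)^*I(0)-V(d)^*I(d)\big).
\end{multline*}
The left side is at least $b(\|u\|^2+\|y\|^2)$, and the right side equals $bm\Re(u^*y)$. This proves \eqref{eq:port}. Since $\Re(u^*y)\leq\|u\|\|y\|$, \eqref{eq:twosided} follows.
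\end{proof}

The admittance matrix can now be found by short-circuiting one end of the line at a time.

\begin{lemma}\label{lem:Y}
Let $s\in\C^+_\alpha$ and $d>0$. Then $B_d(s)$ is invertible. For each $u\in\C^{2n}$, exactly one solution of \eqref{eq:ODE} has port voltages $u$, and its port currents are $y=Y(s,d)u$, where
\begin{equation}\label{eq:Y}
Y(s,d):=\begin{bmatrix}D_d(s)B_d(s)^{-1}&-B_d(s)^{-1}\\-B_d(s)^{-1}&D_d(s)B_d(s)^{-1}\end{bmatrix}.
\end{equation}
\end{lemma}
\begin{proof}
Abbreviate $B:=B_d(s)$ and $D:=D_d(s)$, and let $w\in\C^n$. By \eqref{eq:Xi}, the solution with $X(d)=(0,w)$ has
\[
u=(Bw,0),\qquad y=(Dw,-w).
\]
So $\|w\|\leq m\|Bw\|$ by \eqref{eq:twosided}, and $B$ is invertible. For any $v\in\C^n$, the choice $w=B^{-1}v$ produces $u=(v,0)$ and $y=(DB^{-1}v,-B^{-1}v)$. This is the first block column of \eqref{eq:Y}.

If $(V,I)$ solves \eqref{eq:ODE}, then so does $\zeta\mapsto(V(d-\zeta),-I(d-\zeta))$. This reflection swaps the two halves of $u$ and the two halves of $y$, which gives the second block column. Superposition then covers every $u$. Finally, $u=0$ forces $y=0$ by \eqref{eq:twosided}, and hence $X=0$, so the solution is unique.
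\end{proof}

By Theorem~\ref{thm:ABCD}, \eqref{eq:Y} is exactly the matrix in \cite[Theorem 3]{source}.

\subsection{Growth bounds}
All that remains is to bound the scalar $m(s,d)$.

\begin{theorem}[Admittance]\label{thm:admittance}
Under Assumption~\ref{ass}, formula \eqref{eq:Y} defines a map $Y:\C^+_\alpha\times\R^+\to\C^{2n\times2n}$ such that:
\begin{enumerate}
\item $Y$ is jointly continuous in $(s,d)$;
\item $Y(\cdot,d)$ is analytic for each $d>0$;
\item if $\beta>\alpha$ and $\delta>0$, then
\begin{equation}\label{eq:uniform}
\|Y(s,d)\|\leq m(s,d)\leq M
\end{equation}
for all $s\in\overline{\C^+_\beta}$ and $d\geq\delta$, where
\begin{equation}\label{eq:M}
M:=\frac{2c_1}{b^2}\left(c_1+\frac{c_1|\alpha|+c_0+1/\delta}{\beta-\alpha}\right).
\end{equation}
If also $\beta\geq0$, then \eqref{eq:target} holds for the same $s$, $d$ and $M$.
\end{enumerate}
\end{theorem}
\begin{proof}
The exponential \eqref{eq:Xi} is continuous in $(s,d)$ and entire in $s$. Its block $B_d(s)$ is invertible on $\C^+_\alpha\times\R^+$ by Lemma~\ref{lem:Y}, so \eqref{eq:Y} gives the first two properties. Lemma~\ref{lem:Y} and \eqref{eq:twosided} give $\|Y(s,d)u\|\leq m(s,d)\|u\|$ for every $u$. Inserting $|\sigma|\leq(\sigma-\alpha)+|\alpha|$ into \eqref{eq:m}, and then using $\sigma\geq\beta$ and $d\geq\delta$, shows that $m(s,d)\leq M$. Lastly, $\theta\geq0$, and $\nu>0$ by Theorem~\ref{thm:growth}. So the exponential factor in \eqref{eq:target} is at least $1$ when $\sigma\geq\beta\geq0$.
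\end{proof}

\begin{remark}[Sharpness]
Take $n=1$, $\Lb=\Cb=1$ and $\Rb=\Gb=0$, so that $\alpha=0$. For real $s>0$, the matrix $Y(s,d)$ is real symmetric with eigenvalues $\tanh(sd/2)$ and $\coth(sd/2)$, while $m=2+2/(sd)$. Thus
\[
\|Y(s,d)\|=\coth(sd/2)\geq\max\{1,2/(sd)\}\geq m/3 .
\]
In particular, the margins $\beta>\alpha$ and $\delta>0$ cannot be dropped in general.
\end{remark}

\section{The impedance matrix}\label{sec:impedance}
Inequality \eqref{eq:port} is symmetric in $u$ and $y$, so the impedance matrix requires no further estimate.

\begin{theorem}[Impedance]\label{thm:impedance}
Under Assumption~\ref{ass}, $Z(s,d):=Y(s,d)^{-1}$ exists on $\C^+_\alpha\times\R^+$. All three conclusions of Theorem~\ref{thm:admittance} hold with $Z$ in place of $Y$, and with the same constants.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:Y} and the second inequality in \eqref{eq:twosided} give $\|u\|\leq m(s,d)\|Y(s,d)u\|$ for every $u$. Hence the square matrix $Y(s,d)$ is invertible, and $\|Z(s,d)\|\leq m(s,d)$. Continuity and analyticity pass to the inverse, and $m(s,d)$ was bounded in Theorem~\ref{thm:admittance}.
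\end{proof}

For a line with positive definite losses, the uniform bounds reach the imaginary axis.

\begin{corollary}[Stability and causality]\label{cor:causal}
In addition to Assumption~\ref{ass}, let $\Rb,\Gb\succ0$. For each $d>0$, both $Y(\cdot,d)$ and $Z(\cdot,d)$ are bounded on $\overline{\C^+_0}$ and belong to $\mathcal H_\infty$.
\end{corollary}
\begin{proof}
Here $\alpha<0$ by \eqref{eq:alpha}, so Theorems~\ref{thm:admittance} and~\ref{thm:impedance} apply with $\beta=0$ and $\delta=d$.
\end{proof}

\begin{remark}[Causality]
Functions in $\mathcal H_\infty$ are transfer functions of causal $\mathcal L_2$-stable systems~\cite[Chapter 3.4.3]{dullerud}. The concluding section of \cite{source} describes the admittance and impedance matrices as acausal, along with the chain and ABCD matrices. Corollary~\ref{cor:causal} shows that the first two are causal when $\Rb,\Gb\succ0$. This does not conflict with the theorems of \cite{source}, whose growth estimates are only upper bounds.
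\end{remark}

\section{Conclusion}\label{sec:conclusion}
All four theorems of \cite{source} have been recovered under their original hypotheses. The admittance and impedance theorems follow from the monotonicity of one quadratic form, with no estimate of a determinant, a numerical range or a matrix square root. The argument works because the imaginary part of the frequency is absent from the balance laws for both power and energy, so that a multiple of the first can absorb the second.

It also explains why the exponential factor in \eqref{eq:target} is unnecessary. That factor arises from estimating the admittance matrix through the norm of the ABCD matrix. The port inequality compares voltages with currents directly, and gives a single constant for all $\Re(s)\geq\beta>\alpha$ and $d\geq\delta>0$.

\end{document}
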